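\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\oY}{\mathsf{Y}}
\newcommand{\oN}{\mathsf{N}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Pure equilibria in continuous perfect-information games with Nature: always dense, not always generic}
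\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous games with perfect information and Nature may have no subgame-perfect equilibrium. This paper asks how exceptional that is when the game form is fixed and the payoffs vary in the supremum norm. The main result shows that on every such form, with finite or infinite horizon and arbitrary weakly continuous transitions, the payoffs that admit a pure-strategy subgame-perfect equilibrium are dense. However, they need not be generic in the sense of Baire. We construct a two-player form on which generic payoffs admit no subgame-perfect equilibrium, and a three-player form on which all payoffs admit a mixed one while generic payoffs admit no pure one. Pure-strategy existence is generic on compact finite-horizon forms whose subgames satisfy a homogeneity condition. It holds for all payoffs if the probability that two independent draws of Nature coincide is continuous in the history, and every transition that violates this condition occurs in some two-player game without subgame-perfect equilibrium.
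\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec-intro}

Pure strategies suffice in finite games with perfect information. Whether or not Nature moves, backward induction yields a pure-strategy subgame-perfect equilibrium (SPE), and for generic payoffs there is no other SPE. Economic models, however, usually let the players choose from infinite sets and let their choices affect the distribution of a random state. Then even existence can fail. \cite{HRR1995} gave a continuous perfect-information game with Nature in which every SPE is mixed, and \cite{LM2003} gave one with no SPE at all.

These examples are built around exact ties. One may therefore suspect that they are accidents, and that randomization does not matter in a typical continuous game. In this paper we examine that suspicion. We fix a game form, that is, the feasible moves and Nature's transitions, and ask how large the set of continuous payoffs with a pure-strategy SPE is in the supremum norm.

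Our main result, Theorem~\ref{thm-dense}, shows that this set is always dense. The number of players is any finite number, the horizon may be infinite (with payoffs continuous at infinity), and Nature's transitions are only required to be weakly continuous. Thus every counterexample to pure-strategy existence in this class is destroyed by an arbitrarily small continuous change in payoffs. No noise or randomization device is added, and the equilibrium is exact in every subgame.

The suspicion is nevertheless false. Theorem~\ref{thm-meager} exhibits a two-player form on which the payoffs that admit any SPE are meager, and a three-player form on which a mixed SPE always exists but the payoffs that admit a pure one are meager. Both forms are compact and have finite horizon, and Nature moves once, randomizing between at most two states. On the second form randomization is indispensable for generic payoffs, which reverses the situation in finite games.

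Two further results give conditions under which more than density holds. Call the probability that two independent draws from a distribution coincide its collision probability. Theorem~\ref{thm-all} shows that \emph{all} payoffs admit a pure-strategy SPE if the collision probability of Nature's move is continuous in the history. Conversely, every transition without this property is Nature's only move in some two-player game with no SPE. Theorem~\ref{thm-generic} shows that \emph{generic} payoffs admit a pure-strategy SPE on a compact finite-horizon form, provided that the subgames starting with a player's move fall into countably many compact families of copies of one another.

The usual existence proof, which goes back to \cite{Harris1985}, carries an upper hemicontinuous correspondence of continuation payoffs backward through the game. A player's move preserves upper hemicontinuity, but Nature's move may not. To prove Theorem~\ref{thm-dense}, we carry a \emph{lower} hemicontinuous correspondence instead. Nature's move always preserves this property. A player's move may not, but a selection theorem of \cite{Michael1959} allows us to restore it by paying the mover a small continuous bonus.

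Our paper belongs to the literature on the existence of SPE in continuous games. For perfect-information games without Nature, see \cite{Harris1985} and \cite{HL1987}. With Nature, \cite{HRR1995} restored existence by adding public randomization. The two closest results restrict either the transitions or the payoffs. \cite{HS2020} obtained a pure-strategy SPE under atomless transitions; see also \cite{BD2021}. \cite{CHSX2019}, whose question is our starting point, allowed arbitrary transitions and obtained a pure-strategy SPE in two-player zero-sum games. Theorem~\ref{thm-dense} needs neither restriction, at the price of a perturbation. Within our model, Theorem~\ref{thm-all} contains the deterministic and the atomless results as the cases of collision probability one and zero. Recently \cite{GMP2026} proved the existence of sequential equilibria under a noisy-observation assumption, which excludes perfect information with a continuum of actions. Finally, Lemmas~\ref{lem-bonus} and~\ref{lem-avoid} are in the spirit of the parametric variational principles of \cite{Georgiev2005} and \cite{DP2009}. Those principles concern convex objectives, whereas our objectives are discontinuous and set valued.

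Section~\ref{sec-model} sets up the model, and Section~\ref{sec-example} presents the example behind the negative results. Theorems~\ref{thm-dense}--\ref{thm-all} are in Section~\ref{sec-result}, and Theorem~\ref{thm-generic} is in Section~\ref{sec-regular}. Section~\ref{sec-discussion} discusses the limits of the results. The Appendix contains the remaining proofs.

\section{Model}\label{sec-model}

\subsection{Continuous dynamic games}

The set of players is $I=\{1,\dots,n\}$, and Nature has the index $0$. For a Polish space $X$, let $\cM(X)$ be the space of Borel probability measures on $X$ with the weak topology. We give $\bR^n$ the maximum norm $|\cdot|$ and denote its unit vectors by $e_i$.

A \emph{game form} $\Gamma$ has a nonempty Polish space $H_0$ of starting points. Each stage $t\ge1$ has a mover $\iota(t)\in I\cup\{0\}$, a Polish space $X_t$, and a correspondence $A_t$ from $H_{t-1}$ to $X_t$ of feasible moves. This correspondence is nonempty valued and lower hemicontinuous. Its graph $H_t$, the set of histories up to stage $t$, is closed. In addition:
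\begin{itemize}
\item if $\iota(t)\in I$, then $A_t$ is continuous and compact valued;
\item if $\iota(t)=0$, then Nature moves according to a continuous map $f_t\colon H_{t-1}\to\cM(X_t)$ such that $f_t(h)$ is concentrated on $A_t(h)$.
\end{itemize}
In the second case, $\kappa_t(h)=\delta_h\otimes f_t(h)\in\cM(H_t)$ is the distribution of the next history. It is also continuous in $h$.\footnote{The model of \cite{CHSX2019}, where the mover may depend on the history, is covered by splitting each stage into $n+1$ stages in which the inactive players have a single move.}

Let $H_\infty$ be the set of infinite plays with the product topology, and write $z^t$ for the truncation of a play or history $z$ at stage $t$. A \emph{payoff} is a bounded continuous function $u\colon H_\infty\to\bR^n$ that is continuous at infinity, in the sense that
$$\osc_T(u)=\sup\{|u(z)-u(\bar z)| : z^T=\bar z^T\}\to0 \quad\text{as } T\to\infty .$$
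The payoffs form a Banach space $\cU(\Gamma)$ under the supremum norm. A property is \emph{generic} if it holds on a residual subset of $\cU(\Gamma)$, that is, outside a meager set.

The form has \emph{horizon} $T$ if $A_t$ is single valued for $t>T$. We then identify $H_\infty$ with $H_T$. A finite-horizon form is \emph{compact} if $H_T$ is compact. A move \emph{ends the game} if all feasible sets after it are singletons.

\subsection{Strategies and subgame-perfect equilibria}

A strategy of player $i$ specifies, for every $t$ with $\iota(t)=i$, a Borel map $\sigma_t\colon H_{t-1}\to\cM(X_t)$ such that $\sigma_t(h)$ is concentrated on $A_t(h)$. It is \emph{pure} if all its values are point masses, which we identify with moves. A strategy profile and a history determine a distribution over plays, and hence expected payoffs in the subgame at that history.

\begin{defn}
A strategy profile is a subgame-perfect equilibrium (SPE) of $(\Gamma,u)$ if at no history $h\in H_t$, $t\ge0$, can a player raise her expected payoff in the subgame at $h$ by changing her own strategy.
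\end{defn}

\subsection{Continuation payoffs}

A correspondence $Q$ from a Polish space $Y$ to $\bR^n$ is \emph{admissible} if it is bounded and has nonempty compact values and a Borel graph. It is \emph{closed} if it is admissible and its graph is closed. We put $\ell_iQ(y)=\min\{v_i:v\in Q(y)\}$. This function is lower semicontinuous if $Q$ is closed, and upper semicontinuous if $Q$ is lower hemicontinuous. The set of integrals of Borel selections of $Q$ is denoted by $\int Q\rmd\mu$. We shall use the following known facts.

\begin{itemize}
\item[(F1)] If $g\le g'$ are real functions on a metric space, $g$ is upper semicontinuous and $g'$ is lower semicontinuous, then $g\le c\le g'$ for some continuous $c$ \citep{Tong1952}.
\item[(F2)] If $Q$ is a lower hemicontinuous correspondence from a metric space to $\bR^n$ with nonempty closed values, then there are correspondences $\Psi\subseteq\Phi\subseteq Q$ with nonempty compact values such that $\Psi$ is lower and $\Phi$ is upper hemicontinuous \citep{Michael1959}.
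\item[(F3)] Let $Q$ be admissible on $Y$ and let $\kappa$ be a Borel map from a Polish space to $\cM(Y)$. Then $R(h)=\int Q\rmd\kappa(h)$ is admissible. Moreover, there is a Borel function $\xi(h,v,y)\in Q(y)$, defined for $v\in R(h)$ and $y\in Y$, with $\int\xi(h,v,\cdot)\rmd\kappa(h)=v$ \citep{Mertens2003}.
\item[(F4)] If a Borel subset of a product of two Polish spaces has $\sigma$-compact sections, then its projection is Borel and it has a Borel selection on that projection \citep[Theorem~18.18]{Kechris1995}.
\item[(F5)] If $Q$ is admissible and $\mu$ is finite and atomless, then $\int\co Q\rmd\mu=\int Q\rmd\mu$, where $\co$ denotes the convex hull \citep{Aumann1965,Hildenbrand1974}.
\end{itemize}

The projection of $H_\infty$ onto $H_T$ is open, because the $A_t$ are lower hemicontinuous. Hence the infimum of $u_i$ over the plays through $h\in H_T$ is upper semicontinuous in $h$, and the supremum is lower semicontinuous. By (F1) there is a bounded continuous $u^T\colon H_T\to\bR^n$ with
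\begin{equation}\label{eq-trunc}
|u(z)-u^T(z^T)|\le\osc_T(u)\qquad\text{for all } z\in H_\infty .
\end{equation}

The next lemma is the standard forward induction step. The use of (F3) in it follows \cite{HS2020}.

\begin{lem}\label{lem-verify}
Let $u\in\cU(\Gamma)$, and let $Q_t$ be admissible on $H_t$ for each $t\ge0$. Suppose that:
\begin{enumerate}[(i)]
\item $\sup\{|v-u(z)| : z\in H_\infty,\ v\in Q_t(z^t)\}\to0$ as $t\to\infty$;
\item if $\iota(t)=0$, then $Q_{t-1}(h)\subseteq\int Q_t\rmd\kappa_t(h)$ for all $h$;
\item if $\iota(t)=i\in I$, then there is a Borel map $\alpha_t(h,v)\in A_t(h)$ on the graph of $Q_{t-1}$ such that $v\in Q_t(h,\alpha_t(h,v))$, and $v_i\ge\ell_iQ_t(h,b)$ for all $b\in A_t(h)$.
\end{enumerate}
Then $(\Gamma,u)$ has a pure-strategy SPE.
\end{lem}

\begin{proof}
We construct Borel selections $q_t$ of $Q_t$ and a pure profile $\sigma$ inductively, starting from any Borel selection $q_0$. If $\iota(t)=0$, then (ii) and (F3) give a selection $q_t$ with $\int q_t\rmd\kappa_t(h)=q_{t-1}(h)$ for all $h$. If $\iota(t)=i\in I$, put
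$$\sigma_t(h)=\alpha_t(h,q_{t-1}(h)),\qquad q_t(h,\sigma_t(h))=q_{t-1}(h).$$
At the other histories in $H_t$, use (F4) to let $q_t$ select a point of $Q_t$ with the lowest $i$th coordinate.

In every subgame, $q_t(z^t)$ is a martingale under $\sigma$. By (iii), its $i$th coordinate is a supermartingale under any deviation of player $i$. By (i), it converges uniformly to $u(z)$. So in the subgame at $h\in H_t$ the profile $\sigma$ yields $q_t(h)$, and no player gains by deviating.
\end{proof}

For an admissible $Q$ on $H_t$, define a correspondence $B_tQ$ on $H_{t-1}$ by
$$B_tQ(h)=\begin{cases}\int Q\rmd\kappa_t(h), & \iota(t)=0,\\[2pt]
\big\{v\in\bigcup_{a\in A_t(h)}Q(h,a) : v_i\ge\sup_{b\in A_t(h)}\ell_iQ(h,b)\big\}, & \iota(t)=i\in I.\end{cases}$$
If the $Q_t$ are closed and $Q_{t-1}\subseteq B_tQ_t$, then (ii) and (iii) hold, with $\alpha_t$ supplied by (F4).

The \emph{collision probability} of $\mu\in\cM(X)$ is
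$$\chi(\mu)=\sum_{x\in X}\mu(\{x\})^2 .$$
It is the $\mu\otimes\mu$-measure of the diagonal, so $\chi$ is upper semicontinuous. It jumps up when mass that was spread over distinct points merges into one atom in the limit. The following lemma is proved in the Appendix.

\begin{lem}\label{lem-closed}
Let $Q$ be closed on $H_t$. If $\iota(t)=0$, assume that $\chi\circ f_t$ is continuous or that $Q$ is convex valued. Then $B_tQ$ is closed.
\end{lem}

\section{An example}\label{sec-example}

We present a two-player form $\Gamma_2$ and a three-player form $\Gamma_3$. As in the examples of \cite{HRR1995}, \cite{LM2003} and \cite{CHSX2019}, a player benefits from a random signal that disappears in the limit. The new feature is the first stage, which will allow us to offset a perturbation of the payoffs.

Let $D=\{0,1,1/2,1/3,\dots\}$. Fix a continuous map $\theta\mapsto(q_m(\theta))_{m\ge1}$ from $[0,1]$ \emph{onto} $[1/8,1/4]^{\mathbb N}$.\footnote{Map the Cantor set continuously onto this compact convex set and interpolate linearly.} Both forms have a single starting point and begin as follows.
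\begin{enumerate}
\item Player 1 chooses $(\theta,\tau)\in[0,1]\times[-1,1]$.
\item Player 1 chooses $a\in D$.
\item Player 2 chooses $\In$ or $\Out$. The move $\Out$ ends the game.
\item Nature chooses $s\in[-1,1]$. If $a=1/m$, then $s=a$ with probability $q_m(\theta)$ and $s=-a$ otherwise. If $a=0$, then $s=0$.
\end{enumerate}
This transition is weakly continuous. In $\Gamma_2$, player 1 next either ends the game with the outcome $\oS$ (stop) or passes the move to player 2, who chooses the outcome $\oY$ (yes) or $\oN$ (no). In $\Gamma_3$, player 3 chooses between $\oS$ and $\oY$. The reference payoffs $u^*$ are
$$\begin{array}{c|cccc}
 & \Out & \oS & \oY & \oN\\ \hline
\Gamma_2 & (0,\frac12) & (0,1) & (1,\tau) & (-1,0)\\[2pt]
\Gamma_3 & (0,\frac12,0) & (0,1,0) & (1,0,\tau) &
\end{array}$$

Given any payoff $u$, let $\Delta(\theta,\tau,a,s)$ be the last mover's gain from choosing $\oY$. It is $u_2(\oY)-u_2(\oN)$ in $\Gamma_2$ and $u_3(\oY)-u_3(\oS)$ in $\Gamma_3$. We say that $u$ \emph{separates at} $m$ if
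$$\Delta(\theta,\tau,\tfrac1m,\tfrac1m)>\Delta(\theta,\tau,0,0)>\Delta(\theta,\tau,\tfrac1m,-\tfrac1m)\qquad\text{for all }(\theta,\tau).$$

\begin{prop}\label{prop-example}
Suppose that $\|u-u^*\|<1/100$ and that $u$ separates at infinitely many $m$. If the form is $\Gamma_2$, there is no SPE. If the form is $\Gamma_3$, there is no pure-strategy SPE.
\end{prop}

\begin{proof}
Put $\varepsilon=1/100$. Let $\eta_m$ be the maximum of $|u_1(\theta,\tau,1/m,s,O)-u_1(\theta,\tau,0,0,O)|$ over all $\theta$, $\tau$, $s=\pm1/m$ and $O\in\{\oS,\oY\}$. Then $\eta_m\le2\varepsilon$, and $\eta_m\to0$ by uniform continuity. Choose $\theta$ such that
$$q_m:=q_m(\theta)=\tfrac14-2\eta_m-\varepsilon/m\qquad\text{for all } m.$$
Since $|\Delta-\tau|\le2\varepsilon$ everywhere, the intermediate value theorem gives a $\tau$ with $\Delta(\theta,\tau,0,0)=0$, and $|\tau|\le2\varepsilon$. We study the subgame at $(\theta,\tau)$ and drop these arguments. Let
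\begin{align*}
W_m&=q_m\,u_1(\tfrac1m,\tfrac1m,\oY)+(1-q_m)\,u_1(\tfrac1m,-\tfrac1m,\oS),\\
W&=\tfrac14\,u_1(0,0,\oY)+\tfrac34\,u_1(0,0,\oS).
\end{align*}
Then $W_m\to W$. Since $u_1(0,0,\oY)-u_1(0,0,\oS)\ge1/2$, we have
$$\varepsilon<\tfrac18-\varepsilon\le W_m\le W-\tfrac12(\tfrac14-q_m)+\eta_m<W.$$

Suppose there is an SPE, assumed pure if the form is $\Gamma_3$. We first show that every $a$ gives player 1 less than $W$. After $(a,\In,s)$ her continuation payoff is at most $u_1(a,s,\oY)$. Moreover,
\begin{equation}\label{eq-alt}
\text{player 1 gets exactly } u_1(a,s,\oS),\quad\text{or}\quad\text{player 2 gets at most } 3\varepsilon .
\end{equation}
In $\Gamma_3$ this holds because the outcome is $\oS$ or $\oY$. In $\Gamma_2$ the first alternative holds if player 1 stops with positive probability, and the second holds otherwise.

If player 2 chooses $\In$ with positive probability after $a$, he must expect at least $1/2-\varepsilon$ from it. The state $s=-a$ has probability at least $3/4$, and $(1+\varepsilon)/4+3\varepsilon<1/2-\varepsilon$. So the first alternative in \eqref{eq-alt} holds at $s=-a$. Then $\In$ gives player 1 at most $W_m$ if $a=1/m$, and at most $\varepsilon$ if $a=0$. As $\Out$ gives her at most $\varepsilon$, every $a$ gives her less than $W$.

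Now let $u$ separate at $m$, and take $a=1/m$. Then $\Delta>0$ at $s=a$ and $\Delta<0$ at $s=-a$, so the outcomes at these states are $\oY$ and $\oS$, respectively. Player 2 expects at least $\frac34(1-\varepsilon)-3\varepsilon>\frac12+\varepsilon$ from $\In$. He therefore chooses $\In$, and player 1 gets $W_m$. Since $W_m\to W$, player 1 has no optimal choice of $a$, pure or mixed. This is a contradiction.
\end{proof}

\section{General game forms}\label{sec-result}

In Section~\ref{sec-main} we show that the failure in the example can be perturbed away on every form. Section~\ref{sec-meager} shows that it can still be generic. Section~\ref{sec-all} identifies the transitions that can cause it.

\subsection{The main result}\label{sec-main}

\begin{thm}\label{thm-dense}
Let $\Gamma$ be any game form. For every $u\in\cU(\Gamma)$ and $\varepsilon>0$, there is a $\tilde u\in\cU(\Gamma)$ with $\|\tilde u-u\|\le\varepsilon$ such that $(\Gamma,\tilde u)$ has a pure-strategy SPE.
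\end{thm}

The proof uses one lemma for each kind of stage.

\begin{lem}\label{lem-nature}
Let $\iota(t)=0$. If $Q$ is admissible and lower hemicontinuous on $H_t$, then so is $B_tQ$ on $H_{t-1}$.
\end{lem}

\begin{proof}
Admissibility follows from (F3). Let $h_k\to h$, and put $\mu_k=\kappa_t(h_k)$ and $\mu=\kappa_t(h)$. Take $v=\int q\rmd\mu$, where $q$ is a Borel selection of $Q$. Given $\eta>0$, choose a bounded continuous $g\colon H_t\to\bR^n$ with $\int|g-q|\rmd\mu<\eta$. The function $d(y)=\dist(g(y),Q(y))$ is bounded and upper semicontinuous, so $\limsup_k\int d\rmd\mu_k\le\int d\rmd\mu<\eta$. By (F4) there is a Borel selection $q'$ of $Q$ with $|q'-g|=d$. Then
$$\dist(v,B_tQ(h_k))\le\Big|v-\int q'\rmd\mu_k\Big|\le\eta+\Big|\int g\rmd\mu-\int g\rmd\mu_k\Big|+\int d\rmd\mu_k .$$
The upper limit of the right side is at most $2\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{lem}\label{lem-bonus}
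Let $\iota(t)=i\in I$ and $\delta>0$, and let $Q$ be admissible and lower hemicontinuous on $H_t$. Then there are a continuous $p\colon H_t\to[0,\delta]$, an admissible lower hemicontinuous $R$ on $H_{t-1}$, and a Borel map $\alpha(h,v)\in A_t(h)$ on the graph of $R$ such that, for $v\in R(h)$ and $a=\alpha(h,v)$,
$$v\in Q(h,a)+p(h,a)e_i,\qquad v_i\ge\ell_iQ(h,b)+p(h,b)\quad\text{for all } b\in A_t(h).$$
\end{lem}

\begin{proof}
Take $\Psi\subseteq\Phi\subseteq Q$ as in (F2). We shall punish deviations with points of $Q$ and reward compliance with points of $\Phi$. The function $\ell_iQ$ is upper semicontinuous, $\ell_i\Phi$ is lower semicontinuous, and $\ell_iQ\le\ell_i\Phi$. By (F1) there is a continuous $c$ on $H_t$ with
\begin{equation}\label{eq-sandwich}
\ell_iQ\le c\le\ell_i\Phi .
\end{equation}
The function $M(h)=\max_{a\in A_t(h)}c(h,a)$ is continuous by the maximum theorem. Define
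$$p(h,a)=\min\{\delta,\ M(h)-c(h,a)\}.$$
Then $c+p\le M$, with equality wherever $c\ge M-\delta$. Let $R(h)$ be the closure of
$$R^\circ(h)=\{w+p(h,a)e_i : a\in A_t(h),\ c(h,a)>M(h)-\delta,\ w\in\Psi(h,a)\}.$$

The correspondence $R^\circ$ is bounded and nonempty valued. Let $h_k\to h$, and take $a$ and $w$ as in the definition of $R^\circ(h)$. There are $a_k\in A_t(h_k)$ with $a_k\to a$, and $w_k\in\Psi(h_k,a_k)$ with $w_k\to w$. The strict inequality holds at $(h_k,a_k)$ for large $k$. Hence $R^\circ$ and $R$ are lower hemicontinuous. The graph of $R$ is the zero set of the upper semicontinuous function $\dist(v,R(h))$, so $R$ is admissible.

Now consider the closed set
$$\Lambda=\{(h,v,a) : (h,a)\in H_t,\ c(h,a)\ge M(h)-\delta,\ v-p(h,a)e_i\in\Phi(h,a)\}.$$
Its section at $(h,v)$ is compact. The section is nonempty for $v\in R^\circ(h)$, and hence for $v\in R(h)$ because $A_t(h)$ is compact. Let $\alpha$ be a Borel selection given by (F4). For $(h,v,a)\in\Lambda$ we have $v\in Q(h,a)+p(h,a)e_i$. By \eqref{eq-sandwich}, for every $b\in A_t(h)$,
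\[v_i\ge c(h,a)+p(h,a)=M(h)\ge c(h,b)+p(h,b)\ge\ell_iQ(h,b)+p(h,b).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-dense}]
Choose $T\ge1$ with $\osc_T(u)\le\varepsilon/2$, take $u^T$ as in \eqref{eq-trunc}, and put $\delta=\varepsilon/(2T)$. We define admissible lower hemicontinuous correspondences $R_t$ backward, starting from $R_T=\{u^T\}$. If $\iota(t)=0$, let $R_{t-1}=B_tR_t$ and use Lemma~\ref{lem-nature}. Otherwise, apply Lemma~\ref{lem-bonus} to $R_t$ to obtain $p_t$, $R_{t-1}$ and $\alpha_t$.

For $t\le T$ and $h\in H_t$, the bonuses paid so far are
$$P_t(h)=\sum_{k\le t,\ \iota(k)\ne0}p_k(h^k)\,e_{\iota(k)}.$$
Let $\tilde u(z)=u^T(z^T)+P_T(z^T)$. Then $\tilde u\in\cU(\Gamma)$ and $\|\tilde u-u\|\le\varepsilon$. Put $Q_t=R_t+P_t$ for $t\le T$, and $Q_t(h)=Q_T(h^T)$ for $t>T$.

We check the conditions of Lemma~\ref{lem-verify} for $\tilde u$. Condition (i) is immediate. For $t\le T$, condition (ii) holds by construction, and (iii) holds with the map $(h,v)\mapsto\alpha_t(h,v-P_{t-1}(h))$. For $t>T$ both hold trivially, with any Borel selection of $A_t$ in (iii).
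\end{proof}

If the horizon is finite, no truncation is needed. The perturbation then consists only of a small nonnegative bonus to each mover, which depends continuously on the history up to and including her move.

\subsection{Generic nonexistence}\label{sec-meager}

The next theorem shows that ``dense'' cannot be replaced by ``residual'' in Theorem~\ref{thm-dense}, even on a small open set of payoffs.

\begin{thm}\label{thm-meager}
There are compact finite-horizon forms $\hat\Gamma_2$ and $\hat\Gamma_3$, with two and three players respectively, such that:
\begin{enumerate}[(a)]
\item for generic $u\in\cU(\hat\Gamma_2)$ there is no SPE, pure or mixed;
\item for every $u\in\cU(\hat\Gamma_3)$ there is an SPE, but for generic $u$ there is no pure-strategy SPE.
\end{enumerate}
Both forms have a single starting point and moves in $\bR$ or $\bR^2$. Nature moves once, with a distribution supported on at most two points.
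\end{thm}

\begin{proof}
Let $\Gamma$ be $\Gamma_2$ or $\Gamma_3$. The set $\cG_m\subseteq\cU(\Gamma)$ of payoffs that separate at $m$ is open, by compactness. Given $u$ and $\delta>0$, for all large $m$ we have
$$|\Delta(\theta,\tau,\tfrac1m,\pm\tfrac1m)-\Delta(\theta,\tau,0,0)|<\delta\qquad\text{for all }(\theta,\tau).$$
The plays with $a=1/m$ and outcome $\oY$ form a closed and open set. Adding $\delta\max\{-1,\min\{1,ms\}\}$ to the last mover's payoff on this set gives an element of $\cG_m$. Hence $\cG=\bigcap_k\bigcup_{m\ge k}\cG_m$ is residual. Let $\cO$ be the open set of all $\lambda u+c$ with $\|u-u^*\|<1/100$, $\lambda>0$ and $c\in\bR^n$. Such transformations affect neither separation nor equilibria. So the conclusion of Proposition~\ref{prop-example} holds on $\cG\cap\cO$.

We now build a form that contains arbitrarily small copies of $\Gamma$. Code the binary moves of $\Gamma$ by $0$ and $1$, and the moves after the end of the game by $0$. In $\hat\Gamma$, player 1 first chooses $r\in D$. If $r>0$, then $\Gamma$ is played with every move, including Nature's, multiplied by $r$. If $r=0$, all later moves are $0$. Each $r>0$ is isolated in $D$, and all feasible moves tend to $0$ uniformly as $r\to0$. Hence $\hat\Gamma$ is a compact game form.

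Let $\pi_k\colon\cU(\hat\Gamma)\to\cU(\Gamma)$ be the restriction to the copy $r=1/k$. This map is continuous and open, so $\pi_k^{-1}(\cG)$ is residual. The open set $\bigcup_k\pi_k^{-1}(\cO)$ is dense. Indeed, $\pi_ku$ converges uniformly to the value $c$ of $u$ at the play with $r=0$, and we may replace $u$ on the $k$th copy by $c+u^*/k$ for large $k$. Therefore a generic $u$ satisfies $\pi_ku\in\cG\cap\cO$ for some $k$. An SPE restricts to an SPE of the $k$th copy, so both nonexistence claims follow.

It remains to find an SPE of $(\hat\Gamma_3,u)$ for arbitrary $u$. Replace player 3's move in the last stage $T$ by the choice of a probability of $\oY$ in $[0,1]$, and replace $u$ by its expectation $\bar u$. Where player 3 had a single move, this probability has no effect. The function $\bar u$ is continuous. Let $Q_T=\{\bar u\}$ and $Q_{t-1}=B_tQ_t$. Each value of $Q_{T-1}$ is an affine image of an interval, so it is convex. Since Nature moves only in stage $T-1$, all $Q_t$ are closed by Lemma~\ref{lem-closed}. Lemma~\ref{lem-verify} gives a pure-strategy SPE of the modified game, and this is an SPE of $(\hat\Gamma_3,u)$.
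\end{proof}

\subsection{Existence for all payoffs}\label{sec-all}

The transition in Section~\ref{sec-example} has collision probability $1$ at $a=0$ and at most $25/32$ at every $a>0$. We now show that a jump of this kind is present in every counterexample, and that every such jump can be turned into a counterexample.

\begin{thm}\label{thm-all}
\begin{enumerate}[(a)]
\item If $\chi\circ f_t$ is continuous in every stage in which Nature moves, then $(\Gamma,u)$ has a pure-strategy SPE for every $u\in\cU(\Gamma)$.
\item Let $Y$ and $S$ be Polish spaces, and let $f\colon Y\to\cM(S)$ be continuous with $\chi\circ f$ discontinuous. Then there is a two-player five-stage game without SPE in which player 1 first chooses $y$ from a compact subset of $Y$, the players' later choices are binary, and Nature's only move is a draw from $f(y)$.
\end{enumerate}
\end{thm}

The condition in (a) is continuity for the weak atomic topology of \cite{EK1994}. It holds for deterministic transitions, for atomless ones, and for those that are continuous in total variation. It also allows atoms that move and vanish, as in $p(h)\delta_{x(h)}+(1-p(h))\nu(h)$ with $p$, $x$ and $\nu$ continuous and every $\nu(h)$ atomless.

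\begin{proof}[Proof of Theorem~\ref{thm-all}]
We prove (a) here and (b) in the Appendix. For each $T$, let $Q^T_T=\{u^T\}$ and $Q^T_{t-1}=B_tQ^T_t$ for $t\le T$. These correspondences are uniformly bounded, and they are closed by Lemma~\ref{lem-closed}. Let $Q_t^\infty(h)$ be the set of limits of sequences $v_k\in Q_t^{T_k}(h_k)$ with $h_k\to h$ and $T_k\to\infty$. Then $(h,T)\mapsto Q_t^T(h)$ is closed on $H_t\times\{t,t+1,\dots,\infty\}$.

Regard $T$ as an additional coordinate of the starting point. Lemma~\ref{lem-closed} then shows that $(h,T)\mapsto B_tQ_t^T(h)$ is closed. It equals $Q_{t-1}^T(h)$ for finite $T$, so $Q^\infty_{t-1}\subseteq B_tQ_t^\infty$.

By \eqref{eq-trunc}, the values of $u^T$ at the continuations of $h\in H_t$ lie in the closed ball of radius $\osc_t(u)+\osc_T(u)$ around $u^t(h)$. This ball is convex, so it contains $Q_t^T(h)$. Passing to the limit, we get $|v-u(z)|\le2\osc_t(u)$ for all $v\in Q_t^\infty(z^t)$. Lemma~\ref{lem-verify} applies to the correspondences $Q_t^\infty$.
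\end{proof}

\section{Regular game forms}\label{sec-regular}

In the example, the subgames at nearby values of $\theta$ are close in the weak topology, although their probabilities $q_m(\theta)$ may differ substantially for large $m$. We now show that pure-strategy existence is generic if the subgames vary in a more orderly way, even when atoms merge.

Throughout this section $\Gamma$ is compact with horizon $T$. For $h\in H_t$ and $k\ge t$, let $H_k(h)$ be the set of histories in $H_k$ that extend $h$. Let $\cU(h)=C(H_T(h),\bR^n)$.

\begin{defn}\label{defn-regular}
A compact set $K\subseteq H_t$ is homogeneous if there are $h^0\in K$ and continuous maps $\phi_k\colon K\times H_k(h^0)\to H_k$, $t\le k\le T$, with the following properties.
\begin{enumerate}[(i)]
\item For $h\in K$, the map $\phi_k(h,\cdot)$ is a bijection onto $H_k(h)$. For $k>t$, the history $\phi_k(h,y)$ extends $\phi_{k-1}(h,y^{k-1})$.
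\item If $k>t$ and $\iota(k)=0$, there is a continuous $\rho_k\colon K\times H_k(h^0)\to(0,\infty)$ such that, for all $h\in K$ and $y\in H_{k-1}(h^0)$, the map $\phi_k(h,\cdot)$ carries the measure $\rho_k(h,\cdot)\rmd\kappa_k(y)$ to $\kappa_k(\phi_{k-1}(h,y))$.
\end{enumerate}
The form $\Gamma$ is regular if $H_{t-1}$ is a countable union of homogeneous compact sets whenever a player moves in stage $t\le T$.
\end{defn}

Thus the subgames over a homogeneous set are copies of one tree, up to continuous likelihood ratios. Here are two classes of regular forms. In both, the players' action sets do not depend on the history.

\begin{itemize}
\item \textbf{Lotteries determined by the preceding move.} Nature's feasible sets are constant, and $f_t(h)$ has a positive, jointly continuous density with respect to $\nu_t(x_{t-1})$, where $\nu_t$ is any weakly continuous function of the preceding move. The atoms of $\nu_t$ are unrestricted. If a player moves in stage $t$, then $H_{t-1}$ itself is homogeneous: let $\phi_k(h,\cdot)$ repeat the same moves after $h$, and let $\rho_k$ be the ratio of the densities.
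\item \textbf{Shocks whose scale can vanish.} Nature's move is $b_t(h)+c_t(h)\omega$, where $\omega$ has a fixed distribution with compact support $\Omega_t\subseteq\bR^d$, the vector $b_t$ and the scalar $c_t$ are continuous, and $A_t=b_t+c_t\Omega_t$. Whether $c_t(h)=0$ is determined by finitely many statements of the form ``the player's action in stage $l$ lies in the closed set $C$''. The histories with given truth values for the statements about past stages form a locally closed, hence $\sigma$-compact, set. On a compact subset of it, let $\phi_k(h,\cdot)$ repeat the same actions and shocks after $h$, and let $\rho_k=1$. Two lists of actions and shocks give the same history after $h$ exactly when they do so after $h^0$. So $\phi_k(h,\cdot)$ is a well-defined bijection, and $\phi_k$ is continuous by compactness. This class contains the form of the two-player counterexample in \citet[Section~4.2]{CHSX2019}.
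\end{itemize}

\begin{thm}\label{thm-generic}
If $\Gamma$ is a regular compact finite-horizon form, then $(\Gamma,u)$ has a pure-strategy SPE for generic $u\in\cU(\Gamma)$.
\end{thm}

We first attach a set of limit payoffs to every subgame, whether or not it has an equilibrium. We then show that for generic $u$ these limits are attained in all subgames at once.

For a history $h$ and $w\in\cU(h)$, define $V(h,w)\subseteq\bR^n$ backward as follows; restrictions of $w$ to subgames are again denoted by $w$. If $h\in H_T$, let $V(h,w)=\{w(h)\}$. Now let $h\in H_{t-1}$. If $\iota(t)=0$, let $V(h,w)=\int V(\cdot,w)\rmd\kappa_t(h)$. If $\iota(t)=i\in I$, put
$$\psi(y,w)=\min\{v_i:v\in V(y,w)\},\qquad m(h,w)=\sup_{y\in H_t(h)}\psi(y,w).$$
Call a sequence $(y_k,w_k)$ in $H_t(h)\times\cU(h)$ \emph{maximizing for} $w$ if
$$w_k\to w\qquad\text{and}\qquad m(h,w_k)-\psi(y_k,w_k)\to0 .$$
Let $L(h,w)$ be the set of limits $(y,v)$ of sequences $(y_k,v_k)$, where $(y_k,w_k)$ is maximizing for $w$ and $v_k\in V(y_k,w_k)$. Let $V(h,w)$ be the projection of $L(h,w)$ to $\bR^n$.

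For a homogeneous set $K$ and $h\in K$, define $J_h\colon\cU(h)\to\cU(h^0)$ by
$$J_hw(z)=w(\phi_T(h,z))\prod_k\rho_k(h,z^k),$$
where the product is over Nature's remaining stages.\footnote{Absorbing densities into payoffs is a familiar device; see \cite{MW1985}.} This is a linear homeomorphism, and $(h,u)\mapsto J_hu$ is continuous on $K\times\cU(\Gamma)$.

\begin{lem}\label{lem-V}
Let $\Gamma$ be regular. Then $V$ is well defined and has the following properties.
\begin{enumerate}[(a)]
\item $V(h,w)$ is nonempty, compact and bounded by $\|w\|$. Also $V(h,\lambda w+c)=\lambda V(h,w)+c$ for $\lambda>0$ and $c\in\bR^n$.
\item If $\iota(t)\in I$, $K\subseteq H_{t-1}$ is homogeneous and $h\in K$, then $V(h,w)=V(h^0,J_hw)$, and $V(\phi_t(h,y),w)=V(y,J_hw)$ for all $y\in H_t(h^0)$.
\item For each $t$ there is a bounded upper semicontinuous $g_t\colon H_t\to\bR$ such that, if $h_k\to h$, $g_t(h_k)\to g_t(h)$, $u_k\to u$ in $\cU(\Gamma)$, $v_k\in V(h_k,u_k)$ and $v_k\to v$, then $v\in V(h,u)$.
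\end{enumerate}
\end{lem}

By Tietze's theorem, a convergent sequence of payoffs on a subgame extends to a convergent sequence in $\cU(\Gamma)$. So (c) also applies to payoffs defined only on a subgame. In particular, $V(y,\cdot)$ has a closed graph, and therefore $\psi(y,\cdot)$ and $m(h,\cdot)$ are lower semicontinuous. By Lemma~\ref{lem-integral} in the Appendix, (c) also implies that $V(\cdot,u)$ is admissible on each $H_t$.

\begin{proof}[Proof of Lemma~\ref{lem-V}]
We use backward induction, starting with $g_T=0$. Assume the claims for histories in $H_t,\dots,H_T$.

Suppose that $\iota(t)=0$. The integrand in the definition of $V$ is admissible, so (a) follows from (F3). Put
$$g_{t-1}(h)=\int g_t\rmd\kappa_t(h)+\chi(\kappa_t(h)).$$
Both terms are upper semicontinuous. Hence, if $h_k\to h$ and $g_{t-1}(h_k)\to g_{t-1}(h)$, each term converges to its value at $h$. Now (c) follows from Lemma~\ref{lem-integral}, applied to the space $H_t\times\{u,u_1,u_2,\dots\}$, the function $g_t$, the correspondence $V$, and the measures $\kappa_t(h_k)\otimes\delta_{u_k}$.

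Suppose that $\iota(t)\in I$. The set $L(h,w)$ is nonempty by compactness, and $L(h,\cdot)$ has a closed graph by a diagonal argument. Since $H_t(h)$ is compact, $V(h,\cdot)$ has a closed graph too. The map $w\mapsto\lambda w+c$ preserves maximizing sequences, and (a) follows.

For (b), we check by backward induction on $k\ge t-1$ that
$$V(y,J_hw)=\Big(\prod_{l\le k}\rho_l(h,y^l)\Big)V(\phi_k(h,y),w)\qquad\text{for } y\in H_k(h^0).$$
For $k=T$ this is the definition of $J_h$. The step across a move of Nature is the change of measure in Definition~\ref{defn-regular}(ii). At a player's move, the functions $\psi$ in the two subgames correspond up to one positive factor, so the maximizing sequences correspond as well. The product is empty for $k=t-1$ and $k=t$, which gives (b).

For (c), write $H_{t-1}=\bigcup_jK_j$ with each $K_j$ homogeneous, and put $g_{t-1}=\sum_j2^{-j}\mathbf 1_{K_j}$. Let $h_k\to h\in K_j$ and $g_{t-1}(h_k)\to g_{t-1}(h)$. Since $g_{t-1}-2^{-j}\mathbf 1_{K_j}$ is upper semicontinuous, $h_k\in K_j$ for large $k$. Then $J_{h_k}u_k\to J_hu$, and (c) follows from (b) and the closed graph of $V(h^0,\cdot)$.
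\end{proof}

Let $\iota(t)=i\in I$ and $h^0\in H_{t-1}$. For a closed set $N\subseteq H_t(h^0)$, let $\cB_N$ be the set of $w\in\cU(h^0)$ that have a maximizing sequence with $y_k\notin N$ and $\dist(y_k,N)\to0$. This set is closed, again by a diagonal argument. The next lemma says that a whole compact family of payoffs can be moved off $\cB_N$ at once.

\begin{lem}\label{lem-avoid}
For every compact metric space $K$, the maps $F$ with $F(K)\cap\cB_N=\emptyset$ form an open dense subset of $C(K,\cU(h^0))$.
\end{lem}

\begin{proof}
Openness holds because $K$ is compact and $\cB_N$ is closed. For density, we may assume that some sequence outside $N$ approaches $N$, since otherwise $\cB_N$ is empty.

Fix $F$ and $\varepsilon>0$. Cover $F(K)$ by finitely many open balls of radius $\varepsilon$, with centers $w^j$. Let
$$\gamma_j=\limsup_{y\notin N,\ \dist(y,N)\to0}\ \ \sup_{\|w-w^j\|<2\varepsilon}\psi(y,w).$$
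For each $j$, the inner supremum exceeds $\gamma_j-\varepsilon$ at infinitely many points $y\notin N$. We can therefore choose \emph{distinct} points $\bar y_j\notin N$ and payoffs $\tilde w^j$ with $\|\tilde w^j-w^j\|<2\varepsilon$ and $\psi(\bar y_j,\tilde w^j)>\gamma_j-\varepsilon$. Put $\hat w^j=\tilde w^j+3\varepsilon e_i$. By Lemma~\ref{lem-V}(a),
\begin{equation}\label{eq-bump}
\psi(\bar y_j,\hat w^j)>\gamma_j+2\varepsilon .
\end{equation}

Choose continuous functions $\beta_j\colon H_t(h^0)\to[0,1]$ with $\beta_j(\bar y_j)=1$, whose closed supports are disjoint from each other and from $N$. Choose continuous functions $\lambda_j\colon K\to[0,1]$ equal to $1$ where $\|F(h)-w^j\|\le\varepsilon$ and to $0$ where $\|F(h)-w^j\|\ge2\varepsilon$. Define
$$F'(h)(z)=F(h)(z)+\sum_j\lambda_j(h)\,\beta_j(z^t)\,\big(\hat w^j(z)-F(h)(z)\big).$$
Then $F'$ is continuous and $\|F'-F\|\le7\varepsilon$.

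Fix $h\in K$ and an index $j$ with $\|F(h)-w^j\|<\varepsilon$. Let $w_k\to F'(h)$, and let $y_k\notin N$ approach $N$. On the subgame at $\bar y_j$ we have $F'(h)=\hat w^j$. By \eqref{eq-bump} and lower semicontinuity, $m(h^0,w_k)>\gamma_j+2\varepsilon$ for large $k$.

On the other hand, for large $k$ the point $y_k$ lies outside the supports of all the $\beta_l$. On the subgame at $y_k$, the payoff $w_k$ then agrees with $w_k-F'(h)+F(h)$, whose distance from $w^j$ is eventually less than $2\varepsilon$. Hence $\limsup_k\psi(y_k,w_k)\le\gamma_j$. So the sequence $(y_k,w_k)$ is not maximizing, and $F'(h)\notin\cB_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-generic}]
For each stage $t\le T$ in which a player moves, fix a countable cover of $H_{t-1}$ by homogeneous compact sets. For a set $K$ of this cover, with base point $h^0$, and a rational number $r$, let
$$N_r=\{y\in H_t(h^0):g_t(y)\ge r\},\qquad \cO_{t,K,r}=\{u: J_hu\notin\cB_{N_r}\text{ for all } h\in K\}.$$
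The map $\phi_T$ embeds $K\times H_T(h^0)$ in $H_T$. By Tietze's theorem, the bounded linear map $u\mapsto(h\mapsto J_hu)$ sends $\cU(\Gamma)$ onto $C(K,\cU(h^0))$, so it is open. By Lemma~\ref{lem-avoid}, each of the countably many sets $\cO_{t,K,r}$ is open and dense.

Let $u$ belong to all of them. We apply Lemma~\ref{lem-verify} with $Q_t=V(\cdot,u)$ for $t\le T$ and $Q_t=\{u\}$ afterwards. Only condition (iii) for $t\le T$ needs proof. Let $\iota(t)=i$, $h\in K$ and $w=J_hu$. Take $(y,v)\in L(h^0,w)$, with associated sequences $y_k$, $w_k$ and $v_k$.

For every rational $r\le g_t(y)$ we have $y\in N_r$. Since $w\notin\cB_{N_r}$, it follows that $y_k\in N_r$ for large $k$. As $g_t$ is upper semicontinuous, $g_t(y_k)\to g_t(y)$. Parts (c) and (b) of Lemma~\ref{lem-V} now give
$$v\in V(y,w)=Q_t(\phi_t(h,y)).$$
Moreover, the $i$th coordinate of $v_k$ is at least $\psi(y_k,w_k)$, so
$$v_i\ge\liminf_km(h^0,w_k)\ge m(h^0,w)=\sup_{b\in A_t(h)}\ell_iQ_t(h,b).$$
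Thus the last move of $\phi_t(h,y)$ has the properties required in (iii).

Finally, the set $\{(h,v,\phi_t(h,y)) : h\in K,\ (y,v)\in L(h^0,J_hu)\}$ is compact. The union of these sets over the cover is $\sigma$-compact, and by Lemma~\ref{lem-V}(b) it projects onto the graph of $Q_{t-1}$. So (F4) provides the Borel map $\alpha_t$.
\end{proof}

\section{Discussion}\label{sec-discussion}

The supremum norm in Theorem~\ref{thm-dense} cannot be replaced by a Lipschitz norm. In $\Gamma_2$, obtain $u^{**}$ from $u^*$ by adding $s/200$ to player 2's payoff at $\oY$. Suppose that $\|u-u^{**}\|<1/200$ and that $u-u^{**}$ has Lipschitz constant less than $1/400$ in $(a,s)$ for the maximum norm. Then $u$ separates at every $m$, so there is no SPE by Proposition~\ref{prop-example}. The perturbations that restore existence are small, but they cannot always be flat.

Theorem~\ref{thm-meager} uses the requirement that an SPE be optimal in every subgame. The subgame in which equilibrium fails depends on the payoffs, and we make no claim about solution concepts that disregard some subgames. Also, all our genericity statements refer to Baire category in the payoffs, with Nature's transitions held fixed.

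Regularity is a sufficient condition in Theorem~\ref{thm-generic}, and Theorem~\ref{thm-meager} shows that it cannot simply be dropped. We have not characterized the forms on which existence is generic. Our proofs also do not extend Theorem~\ref{thm-generic} to infinite horizons, or Theorem~\ref{thm-dense} to mixed equilibria of games with simultaneous moves.

\section{Appendix}\label{sec-appendix}

\subsection{Limits of integrals}

\begin{lem}\label{lem-integral}
Let $Y$ be Polish, let $g\colon Y\to\bR$ be bounded and upper semicontinuous, and let $Q$ be a bounded correspondence from $Y$ to $\bR^n$ with nonempty values. Assume that $y_k\to y$, $g(y_k)\to g(y)$, $w_k\in Q(y_k)$ and $w_k\to w$ imply $w\in Q(y)$. Then $Q$ is admissible.

Suppose further that $\mu_k\to\mu$ in $\cM(Y)$, $\int g\rmd\mu_k\to\int g\rmd\mu$, $v_k\in\int Q\rmd\mu_k$ and $v_k\to v$. If $\chi(\mu_k)\to\chi(\mu)$, or if $Q$ is convex valued, then $v\in\int Q\rmd\mu$.
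\end{lem}

\begin{proof}
Let $C$ be the closure of $\{(y,g(y),w):w\in Q(y)\}$ in $Y\times\bR\times\bR^n$. By assumption, $(y,g(y),w)\in C$ if and only if $w\in Q(y)$. Hence $Q$ has compact values and a Borel graph. By upper semicontinuity, $r\le g(y)$ for all $(y,r,w)\in C$.

Write $v_k=\int q_k\rmd\mu_k$ with $q_k$ a Borel selection of $Q$, and let $\nu_k$ be the image of $\mu_k$ under $y\mapsto(y,g(y),q_k(y))$. These measures are tight, so a subsequence converges to some $\nu$. This measure is concentrated on $C$, has first marginal $\mu$, and satisfies $\int r\rmd\nu=\int g\rmd\mu$ and $\int w\rmd\nu=v$. Therefore $r=g(y)$, and hence $w\in Q(y)$, $\nu$-almost surely. The conditional mean $q(y)$ of $w$ given $y$ thus lies in $\co Q(y)$ almost surely, and $\int q\rmd\mu=v$. This settles the convex case.

In the other case, $\chi(\nu_k)=\chi(\mu_k)$ and the upper semicontinuity of $\chi$ give
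$$\sum_y\mu(\{y\})^2=\lim_k\chi(\nu_k)\le\chi(\nu)=\sum_y\mu(\{y\})^2\,\chi\big(\nu(\cdot\,|\,y)\big),$$
where the sums are over the atoms of $\mu$. So $\nu(\cdot\,|\,y)$ is a point mass at every atom $y$, and $q(y)\in Q(y)$ there. Off the atoms, (F5) replaces $q$ by a selection of $Q$ with the same integral.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-closed}]
If $\iota(t)=0$, apply Lemma~\ref{lem-integral} with $g=0$, noting that $\chi\circ\kappa_t=\chi\circ f_t$. Let $\iota(t)=i\in I$. The correspondence $h\mapsto\bigcup_{a\in A_t(h)}Q(h,a)$ is closed, because $A_t$ is upper hemicontinuous and compact valued. The function $h\mapsto\sup_{b\in A_t(h)}\ell_iQ(h,b)$ is lower semicontinuous, because $\ell_iQ$ is lower semicontinuous and $A_t$ is lower hemicontinuous. So $B_tQ$ has a closed graph. It has nonempty values, since it contains any point of the union with the largest $i$th coordinate.
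\end{proof}

\subsection{The converse part of Theorem~\ref{thm-all}}

\begin{proof}[Proof of Theorem~\ref{thm-all}(b)]
Since $\chi$ is upper semicontinuous, there are distinct points $y_k\to y$, all different from $y$, such that $\mu_k=f(y_k)$ and $\mu=f(y)$ satisfy $\limsup_k\chi(\mu_k)<\chi(\mu)$. We pass to subsequences without changing notation.

For each atom $s$ of $\mu$, choose open balls $U_k$ around $s$ whose radii tend to $0$ so slowly that $\mu_k(U_k)\to\mu(\{s\})$. If for every such $s$ the largest $\mu_k$-mass of a point of $U_k$ converged to $\mu(\{s\})$, we would have $\liminf_k\chi(\mu_k)\ge\chi(\mu)$. So there are an atom $s^*$, of mass $\alpha$, and an $\eta\in(0,1/4]$ such that, along a subsequence, no point of its ball $U_k$ carries more than the fraction $1-\eta$ of $\mu_k(U_k)$.

Then $U_k$ splits into two Borel sets that each carry at least the fraction $\eta$. Indeed, if one point carries at least that fraction, we separate it from the rest; otherwise some Borel subset carries a fraction in $[\eta,2\eta]$. By inner regularity, along a further subsequence there are disjoint compact sets $C_k,D_k\subseteq U_k$ with
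$$\mu_k(C_k)\to\alpha q,\qquad \mu_k(D_k)\to\alpha(1-q),\qquad \eta\le q\le\tfrac12 .$$

Choose a continuous $\Delta(y_k,\cdot)\colon S\to[-1/k,1/k]$ that is positive on $C_k$, negative on $D_k$, and $\mu_k$-almost everywhere nonzero. A Urysohn function, shifted by a suitable constant and rescaled, has these properties. Put $\Delta(y,\cdot)=0$. Choose a continuous $b\colon S\to[0,1]$ that equals $1$ near $s^*$ and satisfies $\int_{S\setminus\{s^*\}}b\rmd\mu<\alpha\eta$.

Player 1 chooses $y'\in\{y,y_1,y_2,\dots\}$, and player 2 chooses $\In$ or $\Out$. After $\In$, Nature draws $s$ from $f(y')$, and the game ends as $\Gamma_2$ does. The payoffs are
$$\Out\colon(0,\alpha/4),\qquad \oS\colon(0,b(s)),\qquad \oY\colon(b(s),\Delta(y',s)),\qquad \oN\colon(-b(s),0).$$
In any SPE of the subgame at $(y_k,\In)$, player 1 gets $W_k=\int_{\{\Delta(y_k,\cdot)>0\}}b\rmd\mu_k$. For large $k$, player 2 gets at least $\mu_k(D_k)>\alpha/4$ there, so he chooses $\In$. We may assume that this holds for all $k$, and that $W_k\to W$. Then $W\ge\alpha\eta$. Add $W-W_k-1/k$ to all of player 1's payoffs after $y_k$. The payoffs remain bounded and continuous, and in any SPE the choice $y_k$ now gives her $W-1/k$.

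Consider the choice $y$. If player 1 stops at $s^*$ with probability zero, then $\In$ gives player 2 less than $\alpha\eta\le\alpha/4$. He chooses $\Out$, and she gets $0$. Otherwise her continuation payoff at $s^*$ is $0$, so she gets less than $\alpha\eta$ whatever player 2 does. Thus every first move gives player 1 less than $W$, while the supremum is $W$. Hence there is no SPE.
\end{proof}

\end{document}
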